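# The transportation problem with conflicts: a classification by conflict graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the transportation problem with conflicts (TPC), certain pairs of supply nodes may not both serve the same demand node. Ficker, Spieksma and Woeginger proved NP-hardness when the graph formed by these pairs is a matching, a path or a split graph. We show that a single forbidden pair already makes the problem strongly NP-hard. We then determine its complexity for every hereditary class of conflict graphs, when all demand nodes share one conflict graph and edge capacities are either absent or arbitrary. With arbitrary supplies there are four types of classes. Without capacities, the maximization version is, respectively, polynomial, weakly NP-hard with an FPTAS, strongly NP-hard with an EPTAS, and APX-hard. With unit supplies, and unless P = NP, maximization is polynomial exactly when deleting a bounded number of vertices leaves a disjoint union of cliques; minimization tolerates universal vertices in addition. Finally, the maximization version has a constant-factor approximation on a class exactly when maximum weight independent set has one.

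**Keywords** Transportation problem · Conflict graph · Hereditary class · Complexity classification · Approximation scheme

## 1 Introduction

The classical transportation problem asks for a cheapest way of shipping given supplies to given demands, and network flow methods solve it in polynomial time. Applications often add the rule that certain suppliers must be kept apart. A hospital does not put male and female patients in one room (Vancroonenburg et al. 2014), and a storage yard does not put incompatible containers in one row (Cao 1992).

Ficker et al. (2021) model such rules as the transportation problem with conflicts (TPC), and ask how its complexity depends on the graph of forbidden pairs. They prove NP-hardness for several graph classes, the sparsest being perfect matchings. We answer their question for all classes closed under vertex deletion, with arbitrary supplies and with unit supplies, and with or without capacities. The answer also tells when the maximization version has an approximation scheme.

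The rest of this section defines the problem, fixes notation and reviews earlier work. Section 2 states the classification. Section 3 contains the reductions and the exact algorithms for unit supplies, Sect. 4 contains the approximation algorithms, and Sect. 5 lists open questions.

### 1.1 Problem statement

An instance of TPC consists of the following.

- **S:** supply nodes $i$, each with a positive integer supply $s_i$ and a set $C_i$ of forbidden pairs of demand nodes.
- **D:** demand nodes $j$, each with a positive integer demand $d_j$ and a set $F_j$ of forbidden pairs of supply nodes.
- **E:** all edges $(i,j)\in S\times D$, each with a nonnegative integer weight $w_{i,j}$ and capacity $u_{i,j}$.

Total supply equals total demand. A solution is an integral vector $x$ with $0\le x_{i,j}\le u_{i,j}$ in which no *conflict* occurs: no node exchanges positive flow with both members of one of its forbidden pairs. Its value is $\sum_{i,j} w_{i,j}x_{i,j}$.

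In **min-TPC**, all supplies and demands must be met exactly, and the value is minimized. In **max-TPC**, supplies and demands are upper bounds, and the value is maximized. In max-TPC we say that edge $(i,j)$ *earns* $w_{i,j}x_{i,j}$, and that a node earns the sum over its edges.

### 1.2 Terminology and notation

We use the three-field notation of Ficker et al. (2021). In TPC$(\emptyset,F,\chi)$ all sets $C_i$ are empty and all sets $F_j$ equal $F$. The *conflict graph* is $G_F=(S,F)$. The last field is $\infty$ if there are no capacities and $u$ if they are arbitrary. Writing $F_j$ instead of $F$ allows the sets to differ. The first field treats the sets $C_i$ in the same way.

A graph class is *hereditary* if it is closed under isomorphism and vertex deletion. A *cluster graph* is a disjoint union of cliques. A *coned cluster graph* arises from a cluster graph by adding zero or more universal vertices, that is, vertices adjacent to all others. The *distance* of a graph to a class is the least number of vertices whose deletion puts it in the class.

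Approximation factors for maximization are at most 1. An EPTAS finds a $(1-\varepsilon)$-approximation in time $f(\varepsilon)$ times a fixed polynomial. For an FPTAS, $f$ is polynomial in $1/\varepsilon$. We call a problem APX-hard if, for some $\varepsilon>0$, finding a $(1-\varepsilon)$-approximation is NP-hard.

The *zero-cost problem* asks whether an instance of min-TPC has a solution of value 0. If it is NP-hard, then no approximation factor is achievable for min-TPC unless P = NP.

### 1.3 Related literature

#### 1.3.1 Special cases and applications

**Exclusionary side constraints.** Goossens and Spieksma (2009) study min-TPC$(\emptyset,F_j,\infty)$. They show that it is weakly NP-hard for each fixed $|S|\ge2$, and strongly NP-hard for three demand nodes with an unrestricted conflict graph.

**Red–Blue transportation.** Vancroonenburg et al. (2014) treat complete bipartite conflict graphs. They prove NP-hardness for unit supplies with demands 3, and also for two supply nodes.

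**Structured conflict graphs.** Ficker et al. (2021) prove NP-hardness for perfect matchings, paths and split graphs, and for complete bipartite graphs with unit supplies and demands 2. Their approximation algorithms build on Fleischer et al. (2011) and require unit supplies or unit capacities. Calinescu et al. (2011) improve the underlying guarantee for separable assignment problems.

#### 1.3.2 Other related problems

**List colouring with prescribed class sizes.** This problem, due to de Werra (1997), is the zero-cost problem with unit supplies. It is solvable by network flows on cluster graphs, a fact that we use. It is NP-complete on paths (Dror et al. 1999) and on star forests (Bentz 2017). Theorem 2(b) below classifies it on all hereditary classes.

**Other models of incompatibility.** Pferschy and Schauer (2013) consider flows with forbidden pairs of arcs. Friggstad and Wu (2026) consider metric facility location in which the clients of each facility must be independent in a matroid.

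## 2 A preview

Every hereditary class $\mathcal G$ has exactly one of the following types, where graphs are counted up to isomorphism.

- **Type 0:** no graph in $\mathcal G$ has an edge.
- **Type 1:** at least one, but only finitely many, graphs in $\mathcal G$ have an edge.
- **Type 2:** infinitely many graphs in $\mathcal G$ have an edge, and the number of edges is bounded.
- **Type 3:** the number of edges is unbounded.

**Theorem 1** *Let $\mathcal G$ be hereditary and $\chi\in\{\infty,u\}$. The complexity of TPC$(\emptyset,F,\chi)$ with $G_F\in\mathcal G$ is as follows.*

| Type | min-TPC | max-TPC, $\chi=\infty$ | max-TPC, $\chi=u$ |
|---|---|---|---|
| 0 | polynomial | polynomial | polynomial |
| 1 | NP-hard, pseudo-polynomial | NP-hard, pseudo-polynomial, FPTAS | NP-hard, pseudo-polynomial, FPTAS |
| 2 | strongly NP-hard | strongly NP-hard, EPTAS | strongly NP-hard, APX-hard |
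| 3 | strongly NP-hard | strongly NP-hard, APX-hard | strongly NP-hard, APX-hard |

*For types 1, 2 and 3, the zero-cost problem is NP-hard.*

The graphs with at most one edge form a class of type 2. Hence the perfect matching in Theorem 1 of Ficker et al. (2021) can be reduced to a single edge, which is best possible.

Cliques form a class of type 3. The remark in Sect. 2 of that paper that cliques are easy therefore needs an extra assumption, such as unit supplies.

With unit supplies the boundary moves, and it differs between the two objectives.

**Theorem 2** *Let $\mathcal G$ be hereditary and $\chi\in\{\infty,u\}$. Consider TPC$(\emptyset,F,\chi)$ with $G_F\in\mathcal G$ and $s_i=1$ for all $i\in S$.*

*(a) If the graphs in $\mathcal G$ have bounded distance to cluster graphs, then max-TPC is polynomial. Otherwise it is APX-hard.*

*(b) If they have bounded distance to coned cluster graphs, then min-TPC is polynomial. Otherwise the zero-cost problem is NP-hard.*

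*Both hardness results hold with all demands in $\{1,2\}$.*

For example, consider unit supplies and conflict graphs that consist of a clique completely joined to an independent set. Then min-TPC is polynomial while max-TPC is APX-hard.

The next theorem locates the boundary of constant-factor approximability. MWIS denotes the maximum weight independent set problem.

**Theorem 3** *Suppose that MWIS has a polynomial-time $\beta$-approximation on $\mathcal G$, for a constant $\beta>0$. Then, for each $\varepsilon>0$, max-TPC$(\emptyset,F_j,u)$ with all conflict graphs in $\mathcal G$ has a polynomial-time $\left(\frac{\beta}{1+2\beta}-\varepsilon\right)$-approximation. Conversely, a $\beta$-approximation for max-TPC$(\emptyset,F,\infty)$ on $\mathcal G$ gives one for MWIS on $\mathcal G$.*

For unit supplies this factor does not improve on those known from the work cited in Sect. 1.3.1. Its purpose is to allow arbitrary supplies and capacities.

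Section 4.2 extends Theorem 1 to non-identical conflict sets, and to two-sided conflicts when both classes contain all edgeless graphs.

## 3 Proofs of our complexity results

The reductions in Sects. 3.1–3.3 start from the following problem.

**Given:** A CNF formula $\varphi$ with $n$ variables and $m=4n/3$ clauses, in which every clause has three literals and every literal occurs exactly twice.

**Goal:** Find a truth assignment satisfying as many clauses as possible.

Berman et al. (2003) prove that this problem is APX-hard, and that deciding satisfiability of such formulas is NP-complete. We write $v$ for variables, $\ell$ for literals and $c$ for clauses.

A *zero-cost encoding* of $\varphi$ is an uncapacitated instance with weights in $\{0,1\}$ that has a min-TPC solution of value 0 if and only if $\varphi$ is satisfiable. It also proves NP-hardness of max-TPC. Indeed, after replacing $w$ by $1-w$, the maximum equals the total supply exactly when the original instance has a solution of value 0.

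A *profit encoding* of $\varphi$ is an instance of max-TPC with the following two properties, for an absolute constant $\kappa$.

1. An assignment satisfying $\sigma$ clauses yields a solution of value $\kappa n+\sigma$.
2. A solution of value $Z$ yields, in polynomial time, an assignment satisfying at least $Z-\kappa n$ clauses.

Some assignment satisfies at least $m/2=2n/3$ clauses. So a $(1-\varepsilon)$-approximation for a profit encoding gives a $(1-(1+3\kappa/2)\varepsilon)$-approximation for $\varphi$. Profit encodings therefore prove APX-hardness.

All encodings below take polynomial time to build and use polynomially bounded numbers. Unlisted weights are 1 in a zero-cost encoding and 0 in a profit encoding.

Each encoding has a prescribed conflict graph $G$, and it is enough to describe it on an induced subgraph of $G$. Every remaining vertex gets supply 1 and a new private demand node of demand 1, joined to it by an edge of weight 0. This preserves the properties of both kinds of encoding.

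### 3.1 When the conflict graph contains a large matching

The first construction adapts the variable gadget of Ficker et al. (2021). Here the matching need not be induced.

**Lemma 1** *Given a matching of $n$ edges in $G$, we can build a zero-cost encoding and an uncapacitated profit encoding of $\varphi$ with conflict graph $G$.*

*Proof* We use the following instance.

- **S:** For each variable $v$, the ends $i(v)$, $i(\bar v)$ of a matching edge, each with supply 2.
- **D:** A node $j(v)$ with demand 2 for each variable, a node $j(c)$ with demand 1 for each clause, and $2n-m$ dummy nodes with demand 1.
- **E:** The *useful* edges join $i(v)$ and $i(\bar v)$ to $j(v)$, and $i(\ell)$ to $j(c)$ for $\ell\in c$. In the zero-cost encoding, useful edges and edges to dummy nodes have weight 0. In the profit encoding, useful edges have weight 1.

Given an assignment, let the false literal of $v$ fill $j(v)$, and let each satisfied clause receive one unit from one of its true literals. No demand node has two suppliers, so no conflict occurs. The profit is $2n+\sigma$. If all clauses are satisfied, sending the remaining supply to the dummy nodes gives a solution of cost 0.

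Conversely, in any solution at most one of $i(v)$, $i(\bar v)$ serves $j(v)$. Declare its literal false, choosing arbitrarily if neither does. In a solution of cost 0, the false literals spend their whole supply on the nodes $j(v)$, so every clause is served by a true literal. In the profit encoding, the false literals earn at most $2n$ in total. The true literals earn only at nodes of satisfied clauses, and at most 1 at each. Thus $\kappa=2$ works. □

### 3.2 When the conflict graph has a single edge or contains a star

With only one forbidden pair, there is no room for a separate gadget for each variable. Instead, we use the sizes of two supplies to force all $n$ choices at once.

**Lemma 2** *Given an independent set $I$ of $n+m+1$ vertices in $G$ and a vertex $b$ adjacent to some $a\in I$, we can build a zero-cost encoding of $\varphi$ with conflict graph $G$.*

*Proof* Put $M=n+m+1$.

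- **S:** Node $b$ has supply $nM$, and node $a$ has supply $(n-1)M+1$. The other vertices of $I$ are named $i(v)$ and $i(c)$, one for each variable and clause, and have supply 1.
- **D:** A node $j(\ell)$ with demand $M$ for each literal.
- **E:** Weight 0 is given to all edges at $a$ and $b$, to the edges from $i(v)$ to $j(v)$ and $j(\bar v)$, and to the edges from $i(c)$ to $j(\ell)$ for $\ell\in c$.

Total supply and total demand both equal $2nM$.

Suppose $\varphi$ is satisfiable. Let $b$ fill the nodes of the $n$ false literals. Send each $i(v)$ and each $i(c)$ along an edge of weight 0 to the node of a true literal. These are $n+m<M$ units, and $a$ fills up the nodes of the true literals. As $I$ is independent and $b$ shares no demand node, no conflict occurs.

Conversely, take a solution of cost 0. Each of $a$ and $b$ has supply greater than $(n-1)M$, so each serves at least $n$ demand nodes. They serve disjoint sets of nodes, and hence exactly $n$ each. Therefore $b$ fills its $n$ nodes completely.

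Call the literals of the other $n$ nodes true. All unit supplies go to these nodes. The nodes $i(v)$ show that every variable has a true literal, and by counting it has exactly one. The nodes $i(c)$ show that every clause is satisfied. □

**Lemma 3** *We can build a profit encoding of $\varphi$ with conflict graph $G$ in each of the following cases:*

*(i) with capacities, given $I$, $a$ and $b$ as in Lemma 2;*

*(ii) without capacities, given an independent set $I$ of $3n+m$ vertices with a common neighbour $b$.*

*Proof* The two constructions differ only in the nodes called $a_\ell$.

- **S:** Node $b$ has supply $8n$. The set $I$ provides nodes $i(v)$ and $i(c)$ with supply 1. In case (ii), its remaining vertices are nodes $a_\ell$ with supply 1, one for each literal. In case (i), every $a_\ell$ denotes the single node $a$, which has supply $2n$ and capacity 1 on each of its edges.
- **D:** A node $j(\ell)$ with demand 4 for each literal, and a dummy node with demand $3n+m$.
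- **E:** The edge from $a_\ell$ to $j(\ell)$ has weight 6. The edges from $b$ to each $j(\ell)$, and from $i(v)$ to $j(v)$ and $j(\bar v)$, have weight 2. The edges from $i(c)$ to $j(\ell)$, for $\ell\in c$, have weight 1.

Given an assignment, let $b$ fill the nodes of the false literals. The node of a true literal $\ell$ receives one unit from $a_\ell$ and the unit of its variable. Each satisfied clause sends its unit to one of its true literals. No node receives more than four units, no conflict occurs, and the profit is $16n+\sigma$.

Conversely, take any solution. If $i(v)$ serves $j(\ell)$ for a literal $\ell$ of $v$, make $\ell$ true. Set the remaining variables arbitrarily.

A node $j(\ell)$ not served by $a_\ell$ earns at most $4\cdot2=8$. A node served by $a_\ell$ gets exactly one unit from it and nothing from $b$. If $\ell$ is false, this node earns at most $6+1+1=8$. If $\ell$ is true, it earns at most 8 plus the number of clauses containing $\ell$ that send their unit to it. The total is at most $16n$ plus the number of satisfied clauses. □

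These three lemmas cover every sufficiently large graph with an edge.

**Theorem 4** *Given $\varphi$ and a graph $G$, the following encodings with conflict graph $G$ can be built in polynomial time.*

*(a) If $G$ has an edge and at least $5n$ vertices: a zero-cost encoding, and a profit encoding with capacities.*

*(b) If $G$ has at least $12n^2$ edges: an uncapacitated profit encoding.*

*Proof* Find a maximal matching. If it has at least $n$ edges, apply Lemma 1. Otherwise its vertex set $X$ has at most $2n-2$ elements, and the remaining vertices form an independent set $I$.

For (a), we have $|I|\ge 3n+2\ge n+m+1$. If all vertices of $I$ are isolated in $G$, add one end of some edge to $I$. Now $I$ is independent and contains a vertex $a$ with a neighbour $b$. Apply Lemmas 2 and 3(i) to a subset of $I$ containing $a$.

For (b), fewer than $2n^2$ edges lie inside $X$, so more than $10n^2$ edges join $X$ to $I$. Some $b\in X$ thus has more than $5n\ge3n+m$ neighbours in $I$. Apply Lemma 3(ii). □

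**Corollary 1** *Min-TPC$(\emptyset,F,\infty)$ and max-TPC$(\emptyset,F,\infty)$ are strongly NP-hard even if $|F|=1$. Max-TPC$(\emptyset,F,u)$ is APX-hard even if $|F|=1$.*

Theorem 4 does not use heredity. It applies to any class in which graphs of the required size can be generated in polynomial time.

**Corollary 2** *Max-TPC$(\emptyset,F,\infty)$ is APX-hard on each of the following classes: perfect matchings, paths, stars and cliques.*

### 3.3 When all supplies equal 1

We begin with the algorithms.

**Lemma 4** *Fix $k$. With unit supplies, max-TPC$(\emptyset,F,u)$ is polynomial if $G_F$ has distance at most $k$ to cluster graphs. Min-TPC$(\emptyset,F,u)$ is polynomial if $G_F$ has distance at most $k$ to coned cluster graphs.*

*Proof* Find a deletion set $X$ with $|X|\le k$ by enumeration. Try all placements of $X$ at demand nodes, allowing unused nodes in max-TPC. Discard placements that cause a conflict or exceed a capacity or demand. Let $d'_j$ be the residual demands. Remove each edge $(i,j)$ for which $u_{i,j}=0$ or a neighbour of $i$ has been placed at $j$.

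If $G_F-X$ is a cluster graph, each demand node may take at most one vertex from each component $Q$. Introduce a node $(Q,j)$ for each such $Q$ and each $j$. It receives the remaining edges from $Q$ to $j$, and has an arc of capacity 1 to $j$. What remains is a minimum cost flow problem.

For min-TPC, let $U$ be the set of universal vertices of $G_F-X$. A vertex of $U$ cannot share a demand node with another vertex outside $X$. Since demands must be met exactly, it can only serve a node with $d'_j=1$. Remove all other edges at $U$. Conflicts involving $U$ are now impossible, so we may treat its vertices as isolated and use the same network. □

In the next two reductions, vertices $p_\ell$ and $q_\ell$ stand for the two occurrences of literal $\ell$. The *clause node* of such a vertex is the node $j(c)$ of the clause containing that occurrence.

**Lemma 5** *Given a graph $G$ with at least $7n$ vertices and $2n$ vertex-disjoint induced three-vertex paths in it, we can build an uncapacitated profit encoding of $\varphi$ with conflict graph $G$, unit supplies and demands in $\{1,2\}$.*

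*Proof* We use the following instance.

- **S:** A path $p_\ell,b_\ell,q_\ell$ for each literal, and $m-n$ further vertices to balance supply and demand.
- **D:** A node $k(\ell)$ with demand 2 for each literal, and nodes $j(v)$, $j(c)$ with demand 1 for each variable and clause.
- **E:** If $\ell$ is a literal of $v$, then $b_\ell$ has weight 2 to $k(\ell)$ and to $j(v)$. Each of $p_\ell,q_\ell$ has weight 1 to $k(\ell)$ and to its clause node.

Given an assignment, for each false literal $\ell$ send $b_\ell$ to $j(v)$ and $p_\ell,q_\ell$ to $k(\ell)$. For each true literal $\ell$ send $b_\ell$ to $k(\ell)$. Serve each satisfied clause by one true occurrence. The only vertices that share a demand node are pairs $p_\ell,q_\ell$, so no conflict occurs. The profit is $6n+\sigma$.

Conversely, make a literal $\ell$ of $v$ false if $b_\ell$ serves $j(v)$, and set the remaining variables arbitrarily. The three vertices of a false literal earn at most 4. Those of a true literal $\ell$ earn nothing at $j(v)$, and at most 2 at $k(\ell)$, because $b_\ell$ is adjacent to $p_\ell$ and $q_\ell$. Anything else they earn comes from nodes of satisfied clauses. The total is at most $6n$ plus the number of satisfied clauses. □

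An *obstruction* consists of an induced path $p,b,q$ and a fourth vertex $z$ not adjacent to $b$. A graph without an obstruction is a coned cluster graph. To see this, delete its universal vertices. If an induced path $p,b,q$ remained, then $b$ would have a non-neighbour, which would complete an obstruction.

**Lemma 6** *Given $2n$ vertex-disjoint obstructions in $G$, we can build a zero-cost encoding of $\varphi$ with conflict graph $G$, unit supplies and demands in $\{1,2\}$.*

*Proof* We use the following instance.

- **S:** An obstruction $p_\ell,b_\ell,q_\ell,z_\ell$ for each literal.
- **D:** A node $k(\ell)$ with demand 2 for each literal. Two nodes $j(v)$, $j'(v)$ for each variable, a node $j(c)$ for each clause, and $2n-m$ dummy nodes, all with demand 1.
- **E:** All four vertices of $\ell$ have weight 0 to $k(\ell)$. If $\ell$ is a literal of $v$, then $b_\ell$ has weight 0 to $j(v)$, and $z_\ell$ has weight 0 to $j'(v)$. Each of $p_\ell,q_\ell$ has weight 0 to its clause node and to all dummy nodes.

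Total supply and total demand both equal $8n$.

Take a satisfying assignment. For a false literal $\ell$, send $b_\ell$ to $j(v)$, $z_\ell$ to $j'(v)$, and $p_\ell,q_\ell$ to $k(\ell)$. For a true literal $\ell$, send $b_\ell,z_\ell$ to $k(\ell)$. The $2n$ true occurrences serve the clause nodes and the dummy nodes. This solution has cost 0 and no conflict.

Conversely, in a solution of cost 0, node $j(v)$ receives $b_\ell$ for one literal $\ell$ of $v$. Make $\ell$ false. Then $b_{\bar\ell}$ must go to $k(\bar\ell)$, where its only possible companion is $z_{\bar\ell}$. Hence $j'(v)$ receives $z_\ell$, and $k(\ell)$ must receive both $p_\ell$ and $q_\ell$. So no false occurrence serves a clause node, and all clauses are satisfied. □

### 3.4 From single graphs to hereditary classes

To apply the reductions to a class, we must generate suitable members of it. A standard Ramsey argument does this, even if membership in the class is undecidable.

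**Lemma 7** *Let $H$ be a fixed graph and let $\mathcal G$ be hereditary. Suppose members of $\mathcal G$ contain arbitrarily many vertex-disjoint induced copies of $H$. Then, in time polynomial in $N$, we can construct a member of $\mathcal G$ partitioned into $N$ induced copies of $H$.*

*Proof* Number the vertices of $H$, and order the copies. Colour a pair of copies by the set of pairs $(r,t)$ such that vertex $r$ of the earlier copy is adjacent to vertex $t$ of the later one. There are finitely many colours.

By Ramsey's theorem and heredity, for every $N$ some member of $\mathcal G$ consists of $N$ copies whose pairs all have the same colour. One colour occurs for infinitely many $N$, and hence, by heredity, for all $N$. This colour depends only on $\mathcal G$ and $H$, and it determines the required graph. □

*Proof of Theorem 2* Lemma 4 gives the algorithms.

Deleting a maximal family of disjoint induced three-vertex paths leaves a cluster graph. So unbounded distance to cluster graphs gives arbitrarily large such families. Lemma 7 with $N=3n$, followed by Lemma 5, proves (a).

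Likewise, unbounded distance to coned cluster graphs gives arbitrarily many disjoint obstructions. An obstruction induces one of finitely many graphs, so one of these graphs has arbitrarily many disjoint copies. Lemmas 7 and 6 prove (b). □

*Proof of the hardness statements in Theorem 1* A class of type 1 contains the graph consisting of one edge. Here we use the known reduction from Partition. The given integers are the demands, and each of the two supplies equals half their sum. All weights are 0 for min-TPC and 1 for max-TPC.

A class of type 2 contains graphs with an edge and arbitrarily many isolated vertices. By heredity it contains one edge together with any number of isolated vertices. Theorem 4(a) applies.

Now let $\mathcal G$ have type 3. If its members have arbitrarily large matchings, apply Lemma 7 with $H$ a single edge. Otherwise they have vertex covers of bounded size. Then a cover vertex can have arbitrarily many neighbours outside the cover, so $\mathcal G$ contains all stars. In both cases we can generate the graphs required by both parts of Theorem 4. □

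## 4 Approximation for max-TPC

Our approximation schemes first construct fractional solutions. The following observation makes them integral.

**Lemma 8** *Let $y\ge0$ be a rational vector without conflicts that does not exceed any supply, demand or capacity. Then a solution of max-TPC of at least the same value can be found in polynomial time.*

*Proof* Solve the classical capacitated transportation problem on the support of $y$. It has an integral optimum, and no conflict can occur within this support. □

### 4.1 A fixed number of supply nodes

**Theorem 5** *For fixed $|S|$, both versions of TPC$(\emptyset,F_j,u)$ are solvable in pseudo-polynomial time, and max-TPC has an FPTAS.*

*Proof* The exact algorithm is the usual dynamic program. It processes the demand nodes in order, and its state is the vector of supplies used so far.

For the FPTAS, put $T=\lceil |D|/\varepsilon\rceil$. For $t\in\{0,\dots,T\}^S$, let $g_j(t)$ be the most that $j$ can earn fractionally, without conflicts, if it receives at most $\min\{u_{i,j},t_is_i/T\}$ from each $i$ and at most $d_j$ in total. We compute it by enumerating the independent sets of the conflict graph of $j$ and filling $j$ greedily.

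By dynamic programming, choose vectors $t^j$ maximizing $\sum_j g_j(t^j)$ subject to $\sum_j t^j_i\le T+|D|$ for all $i$. If $x$ is an optimal solution, then $t^j_i=\lceil Tx_{i,j}/s_i\rceil$ is an admissible choice. So the maximum is at least OPT. Multiply the resulting flow by $T/(T+|D|)\ge1-\varepsilon$ and apply Lemma 8. □

### 4.2 A fixed number of nodes in forbidden pairs

We now allow any number of supply nodes, provided that few of them occur in forbidden pairs. By Corollary 1, we must exclude capacities and cannot expect an FPTAS. The algorithm also handles two-sided conflicts.

**Theorem 6** *Consider max-TPC$(C_i,F_j,\infty)$. Suppose that at most $k$ supply nodes and at most $k$ demand nodes occur in forbidden pairs, where $k\ge1$. For $0<\varepsilon<1$, a $(1-\varepsilon)$-approximation can be found in time $2^{O(k^4/\varepsilon^2)}$ times a polynomial in the input size.*

*Proof* Let $K_S\subseteq S$ and $K_D\subseteq D$ be the sets of nodes that occur in forbidden pairs. Put $T=\lceil4k/\varepsilon\rceil$. The idea is to prevent conflicts at a bounded set of attractive nodes, and to move conflicting flow from all other nodes into this set.

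*Step 1: selecting nodes.* For $i\in K_S$, $t\in\{1,\dots,T\}$ and $j\in D\setminus K_D$, define
$$q(i,t,j)=\min\{d_j,\;ts_i/T\}.$$
Let $H(i,t)$ consist of the $T+k$ nodes $j\in D\setminus K_D$ with the largest values $w_{i,j}\,q(i,t,j)$, or of all these nodes if there are fewer. Let $D^*$ be the union of $K_D$ and all sets $H(i,t)$. Define $S^*$ symmetrically, exchanging the roles of supply and demand. Put
$$E^*=(K_S\times D^*)\cup(S^*\times K_D).$$
Then $|E^*|=O(k^4/\varepsilon^2)$.

*Step 2: relaxation.* Enumerate the sets $A\subseteq E^*$ that contain no two conflicting edges. For each one, delete $E^*\setminus A$ and solve the maximization problem with conflicts ignored. Let $y$ be a best solution found, and let $V$ be its value. One choice of $A$ consists of the edges of $E^*$ used by an optimal solution, so $V\ge\mathrm{OPT}$.

No conflict of $y$ occurs at a node of $S^*\cup D^*$. We choose $y$ to be a vertex solution. Since there are no capacities, its support is a forest.

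*Step 3: repairing the demand nodes.* Let $J$ be the set of demand nodes at which $y$ has a conflict. For each $j\in J$, keep one of its support edges to $K_S$, and call its other support edges to $K_S$ *surplus*. The support is a forest on $K_S\cup J$, so there are at most $k-1$ surplus edges.

Consider a surplus edge $(i,j)$, and put $t=\lceil Ty_{i,j}/s_i\rceil$. As $j\notin D^*$, the set $H(i,t)$ has $T+k$ members, and each member $j'$ satisfies
$$w_{i,j'}\,q(i,t,j')\ \ge\ w_{i,j}\,q(i,t,j)\ \ge\ w_{i,j}\,y_{i,j}. \tag{1}$$
Choose one such $j'$ for each surplus edge in turn, never choosing a node twice. At least $T$ candidates are always available, so we can choose one that earns at most $V/T$ in $y$.

Delete the flow on all surplus edges and all flow into the chosen nodes. Then, for each surplus edge, send $q(i,t,j')$ from $i$ to its chosen node $j'$. By (1), the value drops by at most $kV/T$.

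No demand is exceeded. No demand node has a conflict, because each chosen node has a single supplier and each node of $J$ has only one supplier in $K_S$. Since $q(i,t,j')\le y_{i,j}+s_i/T$, every supply node $i$ now sends at most $(1+k/T)s_i$. Dividing the flow by $1+k/T$ restores the supply constraints. The value is then at least
$$\frac{1-k/T}{1+k/T}\,V\ \ge\ (1-2k/T)\,V.$$

*Step 4: repairing the supply nodes.* Step 3 did not change the set of support edges incident to $K_D$. So these edges still form a forest, and there is still no conflict at $S^*$. These are the two properties needed to repeat Step 3 with supply and demand exchanged.

This second repair removes all conflicts at supply nodes and retains at least a fraction $1-2k/T$ of the value. Its new edges start outside $K_S$, so they create no conflict at a demand node. The final value is at least $(1-2k/T)^2V\ge(1-\varepsilon)\mathrm{OPT}$. Apply Lemma 8. □

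*Proof of the algorithmic statements in Theorem 1* Type 0 is the classical problem. For type 1, either $F$ is empty or $|S|$ is bounded, so Theorem 5 applies. For type 2, only boundedly many vertices are incident to an edge, so Theorem 6 applies. □

**Corollary 3** *Let $\mathcal G$ and $\mathcal G'$ be hereditary classes that contain all edgeless graphs, and let $\chi\in\{\infty,u\}$. Then TPC$(C,F,\chi)$ with $(S,F)\in\mathcal G$ and $(D,C)\in\mathcal G'$ has the complexity given in Theorem 1 for the larger of the two types.*

*Proof* The hardness results carry over, since either conflict set may be empty and the problem is symmetric in $S$ and $D$. If both types are at most 1, then either one conflict set is empty, or both $|S|$ and $|D|$ are bounded. In the latter case we enumerate all supports. If the larger type is 2, Theorem 6 gives the EPTAS. □

**Corollary 4** *Suppose the demand nodes may have different conflict graphs, all from a hereditary class $\mathcal G$. Then Theorem 1 holds for TPC$(\emptyset,F_j,\chi)$, except that type 2 behaves like type 3.*

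*Proof* Theorem 5 allows different conflict sets. For type 2, use the instance of Lemma 1. Give $j(v)$ the single forbidden pair $\{i(v),i(\bar v)\}$, and give all other demand nodes none. The proof of that lemma uses no other conflicts. □

### 4.3 Constant factors for arbitrary supplies and capacities

We combine two known techniques. One is the locally greedy method of Fisher et al. (1978), used with approximate subproblems as in Cohen et al. (2006). The other is Lagrangian relaxation of a budget, as in Kulik and Shachnai (2008).

*Proof of Theorem 3* The converse is the observation of Ficker et al. (2021) that a single demand node with unit supplies expresses an independent set problem. It works equally with weights. We turn to the algorithm.

A *request* of demand node $j$ is an integral vector $z$ with $0\le z_i\le\min\{s_i,u_{i,j}\}$ and $\sum_i z_i\le d_j$, whose support is independent in the conflict graph of $j$. It asks each $i$ for $z_i$ units at price $w_{i,j}$.

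Given a list $\mathcal A$ of requests, each supply node $i$ grants the highest-priced units requested from it, up to $s_i$ of them. Let $f(\mathcal A)$ be the total price granted. If $\mathcal A$ has one request for each demand node, the granted units form a solution of value $f(\mathcal A)$.

Let $\omega_{i,1}\le\dots\le\omega_{i,s_i}$ be the prices granted by $i$, padded with zeros. This sequence has at most $|D|+1$ distinct values, so it can be stored compactly. Adding a request $z$ of $j$ increases $f$ by the *gain*
$$\sum_{i\in S}\ \sum_{r=1}^{z_i}\max\{0,\;w_{i,j}-\omega_{i,r}\}.$$
The numbers $\omega_{i,r}$ never decrease as the list grows, so gains never increase.

Process the demand nodes in order. Suppose that for each we add a request whose gain is at least $\alpha$ times the best possible. Let $\mathcal A$ be the final list. Appending the requests of an optimal solution to $\mathcal A$ gives $f$-value at least OPT. Each appended request gains at most $1/\alpha$ times what the algorithm gained at the same demand node. Hence
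$$\mathrm{OPT}\le(1+1/\alpha)f(\mathcal A). \tag{2}$$

It remains to find a good request for $j$. Let $Z$ be the best gain; we may assume $Z\ge1$. For a trial value $\mu>0$, put $\lambda=\mu/d_j$. Let $t_i$ be the number of indices $r\le\min\{s_i,u_{i,j}\}$ with $w_{i,j}-\omega_{i,r}\ge\lambda$, and put
$$h_i=\sum_{r=1}^{t_i}(w_{i,j}-\omega_{i,r}-\lambda).$$
The support of a best request has $h$-weight at least $Z-\lambda d_j=Z-\mu$. So the MWIS algorithm finds an independent set $I$ of $h$-weight at least $\beta(Z-\mu)$.

If $\sum_{i\in I}t_i\le d_j$, request $t_i$ units from each $i\in I$. The gain is at least $\beta(Z-\mu)$. Otherwise reduce these amounts to a total of exactly $d_j$. Each unit then gains at least $\lambda$, so the gain is at least $\mu$.

Try all $\mu=(\beta/2)(1+\varepsilon)^r$, $r=0,1,\dots$, up to $d_j\max_i w_{i,j}$, and keep the best request. One trial value lies between $\mu^*/(1+\varepsilon)$ and $\mu^*=\beta Z/(1+\beta)$. For this value, $\beta(Z-\mu)\ge\mu$. Thus we achieve $\alpha=\beta/((1+\beta)(1+\varepsilon))$. By (2), the approximation factor is at least
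$$\frac{\alpha}{1+\alpha}\ \ge\ \frac{\beta}{1+2\beta}-\varepsilon. \qquad\square$$

## 5 Conclusion

We have classified TPC$(\emptyset,F,\infty)$ and TPC$(\emptyset,F,u)$ on all hereditary classes of conflict graphs, for arbitrary supplies and for unit supplies. With arbitrary supplies, one forbidden pair causes strong NP-hardness. Unless P = NP, the uncapacitated maximization problem has a polynomial-time approximation scheme exactly when the number of forbidden pairs is bounded. With unit supplies, the distance to cluster graphs or to coned cluster graphs decides the complexity.

Several questions remain open. We have not classified the case of unit capacities with arbitrary supplies. Our reductions for unit supplies mix demands 1 and 2, so they do not classify the case where all demands equal 2, which Ficker et al. (2021) settle for complete bipartite graphs. Finally, we have not determined the best approximation factor for the APX-hard classes.
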